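# A staircase of Lifshitz tails on the Bethe lattice of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hopping model on the regular tree of degree $k+1$, with amplitudes $J/\sqrt k$ and bounded i.i.d. disorder on the edges, the vertices, or both. When $k\to\infty$ with the laws of the disorder fixed, the density of states tends to zero on an interval that still belongs to the spectrum. We prove that explicit critical energies divide this interval into infinitely many steps. Inside the step labelled by the integer $h$, the fraction of states above $E$ is $\exp[-k^h(I(E)+o(1))]$, where $I$ is given by a finite recursion. For centered $J$ we then locate the largest eigenvalue on random regular graphs with $N$ vertices, when the degree diverges and is at most a power of $\ln N$. It has a transition at $k\asymp(\ln N)^{1/h}$ for every integer $h$ from some $h_0$ on. Without diagonal disorder $h_0=\lfloor\pi/(2\arccos\sqrt m)\rfloor$, where $m<1$ is the variance of $J$ and the essential supremum of $|J|$ is one.

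## I. Introduction

The extreme part of the spectrum of a disordered Hamiltonian comes from rare regions in which the disorder is unusually favorable. The resulting suppression of the density of states is the Lifshitz tail [1]. On the Bethe lattice, the mean-field setting for localization [2], the volume of a region is exponential in its radius, and the tail was predicted to be doubly exponential [3,4]. Bapst and Semerjian [5] studied it through the moments of the density of states. They proved a lower bound of this form and gave a partly numerical argument for an upper bound. A proof of doubly exponential decay for the Anderson model was later given by Hoecker-Escuti and Schumacher [6]. In these works the degree $k+1$ is fixed and the energy tends to the edge of the spectrum.

The conclusions of [5] point to another limit. With random hopping amplitudes of order $k^{-1/2}$, the density of states converges to a semicircle law as $k\to\infty$. The width of the semicircle is set by the variance of the amplitudes, whereas the width of the spectrum is set by their largest value. The Lifshitz regime then occupies a whole interval. We ask *how fast the tail vanishes with $k$ at a fixed energy in this interval*. To our knowledge this has not been addressed. The nearest discussion is a heuristic saddle-point analysis by Miller and Derrida [7], for weak disorder at fixed degree.

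The answer is that the logarithm of the tail is of order $-k^h$, where $h$ is an integer that jumps by one at each of infinitely many critical energies. We determine these energies, and the prefactor of $k^h$ between them.

This staircase is visible in the largest eigenvalue of the model on a random regular graph with $N$ vertices, an object whose study was also proposed in [5]. At fixed degree its location is known for random signs [8,9] and for unbounded Weibull weights [10]. For bounded centered weights and $k\gg\ln N$, no eigenvalue separates from the semicircle, whatever the regular graph [11,12]. Altschuler, Oliveira Santos, Tikhomirov and Youssef [12] showed that unions of cliques do have such outliers when $k=O(\ln N)$. For Erdős–Rényi graphs the outliers appear at a mean degree of order $\ln N$, and each comes from one exceptional vertex [13,14]. We treat random regular graphs in the regime of logarithmic and sublogarithmic degrees. The exceptional objects are now subtrees of any fixed height, and each height produces its own transition.

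Section II gives the definitions and the results. Section III reduces the tail to a recursion on finite trees. The infinite tree is treated in Sec. IV and regular graphs in Sec. V, in each case with the lower bound first. Section VI lists open questions, and two appendices contain elementary verifications.

## II. Definitions and results

### A. The model

Let $J$ and $V$ be independent real random variables, whose laws do not depend on $k$, and put $m=\mathbb E[J^2]$. We assume throughout:

- **(A)** $\operatorname{ess\,sup}|J|=1$, $V\ge0$, and $W=\operatorname{ess\,sup}V$ is finite. Moreover $m<1$ or $V$ is not almost surely constant.

This covers off-diagonal disorder ($V=0$) and diagonal disorder ($J=1$). No regularity of the laws is required. On a graph with degrees at most $k+1$, we attach independent copies of $J$ to the edges and of $V$ to the vertices, and define
$$
(H\varphi)_v=\frac1{\sqrt k}\sum_{w\sim v}J_{vw}\varphi_w+V_v\varphi_v .
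$$
On a tree the hopping part has norm at most $2$, and the signs of the $J_{vw}$ can be removed by a diagonal unitary transformation.

Let $\mathbb T_k$ be the $(k+1)$-regular tree, with a reference vertex $0$. The tail of its density of states is
$$
T_k(E)=\mathbb E\,\langle0|\mathbf 1_{(E,\infty)}(H)|0\rangle .
$$
It vanishes for $E\ge W+2$.

We also consider sequences of simple $(k+1)$-regular graphs on $N\to\infty$ vertices, subject to the following condition.

- **(G)** $k\to\infty$ and $k\le(\ln N)^C$ for some constant $C$. For some $L\gg(\ln\ln N)^2$, the cycles of length at most $L$ are pairwise vertex-disjoint.

In this range of degrees, a uniformly random regular graph satisfies the condition on cycles with probability tending to one (Appendix B).

### B. The critical energies

Define
$$
F(z)=z+m\,\mathbb E\Big[\frac1{z-V}\Big]\quad(z>W),\qquad E_0=\inf_{z>W}F(z).
$$
One has $W<E_0<W+2$. The number $E_0$ is the upper edge of the free convolution of the law of $V$ with the semicircle law of variance $m$ [15], although we shall not use this fact.

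For $E\in(E_0,W+2)$, let $z(E)$ be the largest solution of $F(z)=E$, and set
$$
a=E-W=2\cos\theta\quad(0<\theta<\pi/2),\qquad s_0=E-z(E).
$$
Two increasing maps, defined for $s<a$, play a role:
$$
\Phi(s)=m\,\mathbb E\Big[\frac1{E-V-s}\Big],\qquad \Psi(s)=\frac1{a-s}.
$$
The first transports the self-energy across a generation with typical disorder, and $s_0\in(0,a)$ is its smallest fixed point. The second transports it across a generation with extremal disorder. An eigenvalue above $E$ becomes possible once the self-energy exceeds $a$. This suggests counting the iterations of $\Psi$ needed to bring $s_0$ above $a$.

Put $s_j=\Psi^j(s_0)$ and
$$
R(E)=\frac1\theta\Big[\frac\pi2+\arctan\frac{\cos\theta-s_0}{\sin\theta}\Big]. \tag{1}
$$
The function $R$ is continuous, strictly increasing and larger than $1$, and it diverges at $W+2$. Let $h_0=\lfloor R(E_0^+)\rfloor$. We define the critical energies by
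$$
R(E_h)=h+1\quad(h\ge h_0),\qquad E_h=E_0\quad(0\le h<h_0).
$$
For $h\ge h_0$, the open interval $(E_{h-1},E_h)$ will be called *step $h$*. On this step,
$$
0<s_0<s_1<\dots<s_{h-1}<a<s_h . \tag{2}
$$
These properties, and those stated in the next subsection, are checked in Appendix A.

### C. The rate function

Let $E$ belong to step $h$. The variable $X=J^2/(E-V-s_0)$ has mean $s_0$ and essential supremum $s_1$. Write $\operatorname{cav}f$ for the least concave majorant of a function $f$ on $[0,\infty)$, and define
$$
S_1(c)=\inf_{t>0}\frac{c+\ln\mathbb E[e^{tX}]}{t},\qquad S_{j+1}=\operatorname{cav}(\Psi\circ S_j)\quad(1\le j<h). \tag{3}
$$
We shall see that $S_j(c)$ is the largest self-energy attainable with probability $e^{-ck^j}$.

Each $S_j$ is continuous, concave and nondecreasing, with $S_j(0)=s_{j-1}$ and $S_j(\infty)=s_j$. By (2), there is a unique $I(E)\in(0,\infty)$ such that
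$$
S_h(I(E))=a, \tag{4}
$$
and $S_h(c)-a$ has the sign of $c-I(E)$. The function $I$ is continuous and strictly increasing on each step.

### D. Main results

**Theorem 1 (infinite tree).** *Assume (A). For every $h\ge h_0$ and every $E\in(E_{h-1},E_h)$,*
$$
\lim_{k\to\infty}\frac1{k^h}\ln T_k(E)=-I(E).
$$

**Theorem 2 (regular graphs).** *Assume (A), (G) and $\mathbb E[J]=0$. Let $h\ge h_0$ and $E\in(E_{h-1},E_h)$.*

1. *If $\liminf k^{-h}\ln N>I(E)$, then $\mathbb P[\lambda_{\max}(H)>E]\to1$.*
2. *If $\limsup k^{-h}\ln N<I(E)$, then $\mathbb P[\|H\|<E]\to1$.*

*Moreover $\mathbb P[\lambda_{\max}(H)>E']\to1$ for every $E'<E_0$.*

The centering is necessary for part 2. If $\mathbb E[J]\ne0$, testing $H$ on the constant vector shows that its norm diverges.

Since $I$ is positive and strictly increasing on each step, Theorem 2 has the following immediate consequences.

**Corollary.** *Under the assumptions of Theorem 2, the following limits hold in probability, for both $\lambda_{\max}(H)$ and $\|H\|$.*

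1. *If $k^h\ll\ln N\ll k^{h+1}$ for an integer $h\ge0$, the limit is $E_h$. In particular, if $k=(\ln N)^{\nu+o(1)}$ with $\nu>0$ and $1/\nu\notin\mathbb N$, it is $E_{\lfloor1/\nu\rfloor}$.*
2. *If $k^{-h}\ln N\to I(E)$ for some $E$ in step $h$, the limit is $E$.*
3. *There is convergence to $E_0$ if and only if $\limsup k^{-h_0}\ln N\le I(E_0^+)$.*

For the necessity in part 3, one applies Theorem 2 along a subsequence.

### E. The off-diagonal case

When $V=0$, we have $E_0=2\sqrt m$ and $s_0=(E-\sqrt{E^2-4m})/2$. Hence
$$
R(E)=\frac{\frac\pi2+\arctan\sqrt{\frac{E^2-4m}{4-E^2}}}{\arccos(E/2)},\qquad h_0=\Big\lfloor\frac{\pi}{2\arccos\sqrt m}\Big\rfloor . \tag{5}
$$
The critical energies depend on the law of $J$ only through $m$. For $J$ uniform on $[-1,1]$,
$$
E_0=\frac2{\sqrt3},\qquad E_1=\sqrt{\frac32},\qquad E_2=\sqrt{1+\sqrt{3/2}},\qquad E_3\approx1.655 .
$$
This is the example in the conclusions of [5], where the energies are $\sqrt2$ times ours.

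The constant $I(E_0^+)$ is positive whenever $\pi/(2\arccos\sqrt m)$ is not an integer. For centered $J$, outliers then appear at the sharp threshold $k\sim(\ln N/I(E_0^+))^{1/h_0}$. For $m\ge1/2$ we have $h_0\ge2$, so there are no outliers at $k\asymp\ln N$, in contrast with the graphs of [12].

For $m<1/2$ we have $h_0=1$. If $\Lambda^*$ is the Cramér transform of $J^2$, then on the first step
$$
I(E)=\Lambda^*\Big(\tfrac12E\big(E+\sqrt{E^2-4m}\big)\Big),\qquad I(E_0^+)=\Lambda^*(2m).
$$
For $J^2\in\{0,1\}$ and $m\to0$, one has $\Lambda^*(2m)\sim m(\ln4-1)$. This agrees with the critical mean degree $\ln N/(\ln4-1)$ of Erdős–Rényi graphs [13,14].

The concave majorant in (3) allows sibling subtrees to deviate by different amounts, and it cannot be omitted. Take again $J^2\in\{0,1\}$, fix $E\in(1,\sqrt2)$ and let $m\to0$. Then $s_1\to1/E$ and $s_2\to E/(E^2-1)$, so that $h=2$. Since $S_1(\ln(1/m))=s_1$, the concavity of $S_2$ gives
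$$
I(E)\le\frac{E-s_1}{s_2-s_1}\ln\frac1m\sim(E^2-1)^2\ln\frac1m .
$$
Treating all the subtrees alike, that is, solving $\Psi(S_1(c))=E$, gives the larger cost $\Lambda^*((E-1/E)/s_1)\sim(E^2-1)\ln(1/m)$. A loss of symmetry of the saddle point was also observed in [7].

Finally, for any disorder satisfying (A), one has $W+2-E_h\sim\pi^2/h^2$ as $h\to\infty$. In terms of the unscaled distance to the edge, $\delta=\sqrt k(W+2-E)$, the exponent of $k$ is therefore $h\sim\pi k^{1/4}\delta^{-1/2}$. This is the exponent conjectured in [5]. The limits are taken in a different order there, and we make no claim at fixed $k$.

## III. Reduction to finite trees

Let $\lambda_r(v)$ be the largest eigenvalue of the restriction of $H$ to the ball of radius $r\ge1$ around $v$. Such a ball has at most $(k+2)^r$ vertices. On $\mathbb T_k$, put
$$
p_{k,r}(E)=\mathbb P[\lambda_r(0)\ge E].
$$

### A. From the tail to a ball

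**Lemma 1.** *On a tree with degrees at most $k+1$, and for any values of the disorder, the restriction of $H$ to $\{v:\lambda_r(v)<E\}$ is bounded above by $E+2/r$.*

*Proof.* Call this restriction $H'$, and root the tree. Split the hopping part $K$ of $H'$ as $K_0+\dots+K_{r-1}$, according to the depth of the edges modulo $r$. Then $H'-K_i$ is a direct sum of restrictions of $H$ to subtrees of height less than $r$. Each subtree lies in the ball of radius $r$ around its top vertex, so $H'-K_i\le E$. Averaging over $i$ gives $H'\le E+K/r\le E+2/r$. ∎

**Lemma 2.** *For $E>0$, $\epsilon>0$ and $r\ge1$,*
$$
\frac{\epsilon\,p_{k,r}(E+\epsilon)}{(W+2)(k+2)^r}\le T_k(E)\le p_{k,r}(E-2/r). \tag{6}
$$

*Proof.* Let $P=\mathbf 1_{(E,\infty)}(H)$, so that $H\le E+(W+2)P$. If $\lambda_r(0)\ge E+\epsilon$, the corresponding unit eigenvector $\varphi$ of the ball satisfies
$$
\frac{\epsilon}{W+2}\le\langle\varphi|P|\varphi\rangle\le\sum_{v:\,d(0,v)\le r}P_{vv}.
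$$
Taking expectations gives the first inequality.

For the second we use the trace property of equivariant random operators [16]. Let $Q$ be the projection on the vertices with $\lambda_r(v)\ge E-2/r$. By Lemma 1, $Q$ annihilates no nonzero vector in the range of $P$. The partial isometry $\mathcal U$ in the polar decomposition of $QP$ therefore satisfies $\mathcal U^*\mathcal U=P$ and $\mathcal U\mathcal U^*\le Q$.

The operator $\mathcal U$ is a measurable function of the disorder, equivariant under the automorphisms of $\mathbb T_k$. For each $v$ some automorphism exchanges $0$ and $v$, so $\mathbb E|\mathcal U_{v0}|^2=\mathbb E|\mathcal U_{0v}|^2$. Summing over $v$ yields $\mathbb E P_{00}\le\mathbb E Q_{00}$. ∎

### B. A truncated recursion

The ball of radius $r$ in $\mathbb T_k$ contains the rooted $k$-ary tree of height $r$, and embeds in the one of height $2r$. It suffices to study these rooted trees.

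Let $E>W$, and perform Gaussian elimination on $E-H$, starting from the leaves. The pivots are $E-V_v-\Sigma_v$, where the self-energies obey the recursion of [2],
$$
\Sigma_v=\frac1k\sum_{w\text{ child of }v}\frac{J_{vw}^2}{E-V_w-\Sigma_w},
$$
with $\Sigma_v=0$ on the leaves. The matrix $E-H$ is positive definite if and only if all the pivots are positive.

To avoid the poles, choose $0\le b<a=E-W$ and define
$$
Y_v=\frac1k\sum_{w\text{ child of }v}\frac{J_{vw}^2}{E-V_w-\min(Y_w,b)}, \tag{7}
$$
again with $Y_v=0$ on the leaves. The terms of this sum are i.i.d. and bounded by $\Psi(b)$. Within each term, $J_{vw}$, $V_w$ and $Y_w$ are independent. We write $Y^{(r)}$ for the value at the root of a tree of height $r$.

If $E-H$ is positive definite, induction from the leaves gives $Y_v\le\Sigma_v<E-V_v$. Conversely, if $Y_v\le b$ for all $v$, then $Y=\Sigma$ and every pivot is at least $a-b>0$. Hence, with $V$ independent of $Y^{(r)}$,
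$$
\mathbb P[V+Y^{(r)}\ge E]\le p_{k,r}(E)\le\sum_{i=0}^{2r}k^{2r-i}\,\mathbb P[Y^{(i)}>b]. \tag{8}
$$
The same induction shows that the first inequality remains valid if $Y^{(r)}$ is computed at an energy $E'>E$, with $b<E'-W$.

By the law of large numbers and induction on $r$, as $k\to\infty$,
$$
Y^{(r)}\to y_r\ \text{ in probability},\qquad y_0=0,\quad y_{r+1}=\Phi(\min(y_r,b)). \tag{9}
$$
If $E\in(E_0,W+2)$ and $b\ge s_0$, the sequence $y_r$ increases to $s_0$.

## IV. Proofs for the infinite tree

In this section $E$ belongs to step $h$, and $s_{h-1}<b<a$. The following statement shows that each generation contributes one power of $k$.

**Proposition 3.** *Let $1\le j\le h$ and $c\ge0$.*

*(L) If $x<S_j(c)$, then for all sufficiently large fixed $r$,*
$$\liminf_{k\to\infty}k^{-j}\ln\mathbb P[Y^{(r)}>x]\ge-c.$$

*(U) If $x>S_j(c)$, then for every fixed $r$,*
$$\limsup_{k\to\infty}k^{-j}\ln\mathbb P[Y^{(r)}>x]\le-c.$$

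Both parts are proved by induction on $j$.

### A. Lower bound

Let $j=1$. Choose $x'\in(x,S_1(c))$, and then $s<s_0$ so close to $s_0$ that, almost surely,
$$
\frac{J^2}{E-V-s}\ge X-(x'-x).
$$
Take any $r$ with $y_{r-1}>s$. By (9), the event that all $k$ children $w$ of the root satisfy $Y_w>s$ has probability $(1-o(1))^k=e^{-o(k)}$. This event is independent of the copies $X_w=J_{0w}^2/(E-V_w-s_0)$ of $X$. When it occurs, $k^{-1}\sum_wX_w>x'$ implies $Y^{(r)}>x$.

We have $S_1(c)\ge\mathbb E[X]$, and $tS_1(c)-\ln\mathbb E[e^{tX}]\le c$ for every $t>0$. The Cramér transform of $X$ is thus at most $c$ at the point $S_1(c)$, which lies in the open set $(x',\infty)$. The lower bound in Cramér's theorem [17] gives
$$
\mathbb P\Big[k^{-1}\sum_wX_w>x'\Big]\ge e^{-ck-o(k)},
$$
and (L) follows for $j=1$.

Assume (L) for some $j<h$, and let $x<S_{j+1}(c)$. In one dimension, the concave majorant is the supremum over mixtures of two points. There are therefore $c_1,c_2\ge0$ and weights $p_1,p_2\ge0$ with $p_1+p_2=1$ such that
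$$
p_1c_1+p_2c_2=c,\qquad p_1\Psi(S_j(c_1))+p_2\Psi(S_j(c_2))>x .
$$
Choose $x_i<S_j(c_i)$ and $\epsilon>0$ such that $\sum_ip_i(1-\epsilon)/(a+\epsilon-x_i)>x$. Note that $x_i<s_j<b$. We impose the following independent conditions on the children of the root:

- all of them have $J_{0w}^2>1-\epsilon$ and $V_w>W-\epsilon$;
- the first $\lfloor p_1k\rfloor$ have $Y_w>x_1$, and the others have $Y_w>x_2$.

For large $k$ these conditions imply $Y^{(r)}>x$. The first has probability $e^{-O(k)}$ by (A). For large $r$, the induction hypothesis bounds the probability of the second from below by $\exp[-(c+o(1))k^{j+1}]$. Since $k=o(k^{j+1})$, this proves (L) for $j+1$.

Now let $c>I(E)$, and choose $x\in(a,S_h(c))$. Then $E-x<W$, so $\mathbb P[V>E-x]>0$. From (8) and (L) we obtain
$$
\text{for every }c>I(E)\text{ there is }r\text{ with}\quad\liminf_{k\to\infty}k^{-h}\ln p_{k,r}(E)\ge-c. \tag{10}
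$$
Apply this at the energy $E+\epsilon$ and use (6). The result is $\liminf k^{-h}\ln T_k(E)\ge-I(E+\epsilon)$. Letting $\epsilon\to0$ gives the lower bound in Theorem 1.

### B. Upper bound

Statement (U) is trivial if $r=0$ or $c=0$, so we exclude these cases.

Let $j=1$. Since $x>S_1(c)$, there is $t>0$ with $tx-\ln\mathbb E[e^{tX}]>c$. The terms of (7) are uniformly bounded. By (9) they converge in law to $J^2/(E-V-y_{r-1})$, which is at most $X$. The exponential Markov inequality with parameter $t$ then gives (U).

Assume (U) for some $j<h$, and let $x>S_{j+1}(c)$. Take a supporting line of $S_{j+1}$ at $c$, and increase its slope and intercept slightly. This gives $\alpha,\beta>0$ such that
$$
\alpha+\beta c<x,\qquad\Psi(S_j(u))<\alpha+\beta u\quad\text{for all }u\ge0 .
$$
Consider the uniformly bounded random variable
$$
U=\frac{\Psi(\min(Y^{(r-1)},b))-\alpha}{\beta}.
$$
For fixed $u\ge0$, the event $U>u$ forces $Y^{(r-1)}>\Psi^{-1}(\alpha+\beta u)>S_j(u)$. By the induction hypothesis, its probability is at most $\exp[-uk^j+o(k^j)]$. For every $\eta>0$ it follows that
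$$
\mathbb E[e^{k^jU}]\le1+\sum_{i\ge0}e^{(i+1)\eta k^j}\,\mathbb P[U>i\eta]\le e^{\eta k^j+o(k^j)},
$$
because the sum has a bounded number of nonzero terms. Hence $\mathbb E[e^{k^jU}]\le e^{o(k^j)}$.

By (7), $Y^{(r)}\le\alpha+\beta k^{-1}\sum_wU_w$, where the $U_w$ are $k$ independent copies of $U$. Therefore
$$
\mathbb P[Y^{(r)}>x]\le\mathbb P\Big[\sum_wU_w>ck\Big]\le e^{-ck^{j+1}}\,\mathbb E[e^{k^jU}]^k\le e^{-ck^{j+1}+o(k^{j+1})}.
$$
This completes the proof of Proposition 3. ∎

Given $0<c<I(E)$, choose the truncation level $b$ in $(S_h(c),a)$, and apply (U) with $j=h$ and $x=b$. Inserting the result in (8) and letting $c\to I(E)$, we find
$$
\limsup_{k\to\infty}k^{-h}\ln p_{k,r}(E)\le-I(E)\qquad\text{for every }r. \tag{11}
$$
For large $r$, (6) now gives $\limsup k^{-h}\ln T_k(E)\le-I(E-2/r)$. Letting $r\to\infty$ finishes the proof of Theorem 1. ∎

## V. Proofs for regular graphs

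Delete one edge from each cycle of length at most $L$. By (G) the deleted edges form a matching, so $H$ changes by at most $k^{-1/2}$ in norm. The hypotheses of Theorem 2 are stable under small changes of the energy. We may therefore work on the remaining graph $G$. Its degrees are $k$ or $k+1$, and its girth exceeds $L$.

### A. Lower bound

Fix $r$. A greedy choice gives at least $N(k+2)^{-2r}$ disjoint balls of radius $r$ in $G$. Each is a tree and contains a copy of the ball of radius $r$ in $\mathbb T_{k-1}$. On that copy, replacing the normalization $k^{-1/2}$ by $(k-1)^{-1/2}$ changes the matrix by at most $2/k$ in norm. By independence, for any $E'$,
$$
\mathbb P[\lambda_{\max}(H)<E'-2/k]\le\exp\big[-N(k+2)^{-2r}p_{k-1,r}(E')\big]. \tag{12}
$$
Under the hypothesis of part 1, choose $E'>E$ in the same step and $c$ such that $I(E')<c<\liminf k^{-h}\ln N$. With $r$ given by (10), the right side of (12) tends to zero. This proves part 1.

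For the last assertion of Theorem 2, it suffices by (12) to find, for each $E\in(W,E_0)$, a radius $r$ with $\liminf_kp_{k,r}(E)>0$. Run the recursion at an energy $E'\in(E,E_0)$. At this energy,
$$
\Phi(s)-s=F(E'-s)-E'\ge E_0-E'>0 .
$$
There is thus a first $r\ge1$ with $\Phi^r(0)\ge E'-W$. Take $b=\Phi^{r-1}(0)$. By (9) and the remark following (8),
$$
\liminf_{k\to\infty}p_{k,r}(E)\ge\mathbb P[V>W-(E'-E)/2]>0 .
$$

### B. Upper bound

We must exclude large eigenvalues that no ball detects. Lemma 1 cannot be applied directly, since $G$ has cycles. Its replacement is the following.

**Proposition 4.** *Assume $\mathbb E[J]=0$. Fix $E>0$ and $r\ge1$, and suppose that $Np_{k,r}(E)\to0$. Then for every $\epsilon>0$,*
$$
\mathbb P[\|H\|>E+2/r+4\epsilon]\to0 .
$$

Part 2 of Theorem 2 follows by applying this at a slightly smaller energy, with $r$ large and $\epsilon$ small. The hypothesis is supplied by (11).

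The proof is a moment computation. Cutting walks into short non-backtracking pieces and controlling the cycles of their support follows [9,18]. Two further arguments are needed here, because the weights are inhomogeneous and the cutoff that removes exceptional balls destroys their independence. We first show that walks with many edges crossed exactly once are still negligible. We then compare the other walks with Green functions on the universal cover.

Let $M$ be a large constant. Choose an even integer $\ell$ with
$$
(\ln\ln N)^2\ll\ell\le\min\big(L/3,(\ln\ln N)^3\big),
$$
and put $q=\lceil M\ln N/\ell\rceil$ and $n=q\ell$. Then
$$
n\sim M\ln N,\qquad\ln k=O(\ln n),\qquad q(\ln n)^2=o(n). \tag{13}
$$

Call a vertex *good* if $\lambda_r(v)<E+\epsilon$, and let $\Pi$ be the projection on the good vertices. The balls of radius $r$ in $G$ embed in those of $\mathbb T_k$, so $\mathbb P[\lambda_r(v)\ge E]\le p_{k,r}(E)$. In particular $\Pi$ is the identity with probability tending to one. We have
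$$
\|\Pi H\Pi\|^n\le\operatorname{tr}(\Pi H\Pi)^n=\sum_\omega\chi(\omega)H(\omega). \tag{14}
$$
The sum runs over closed walks of length $n$, with steps that stay at a vertex allowed. The weight $H(\omega)$ is the product of the matrix elements along $\omega$, and $\chi(\omega)$ indicates that all its vertices are good.

*Walks with many distant single edges.* An edge is *single* for $\omega$ if it is crossed exactly once. The distance to an edge means the distance to its nearest endpoint. Put $t=\lceil4M\ln k\rceil$, and call $\omega$ *spread* if it has $t$ single edges $e_1,\dots,e_t$ at mutual distances larger than $4r$.

For such a walk, write $\chi=\chi_0\chi_1\cdots\chi_t$. Here $\chi_i$ concerns the vertices of $\omega$ within distance $r$ of $e_i$, and $\chi_0$ concerns the others. The variable $J_{e_i}$ affects only $\chi_i$, and appears linearly in $H(\omega)$. Integrating over $J_{e_1},\dots,J_{e_t}$, with the other variables fixed, thus produces the factor
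$$
\prod_{i=1}^t\mathbb E_{J_{e_i}}[J_{e_i}\chi_i].
$$

Since $J$ is centered, the $i$th term vanishes unless $\chi_i=0$ for some value of $J_{e_i}$. Changing this value moves any $\lambda_r(v)$ by at most $2/\sqrt k\le\epsilon$. A nonzero term therefore implies, whatever the value of $J_{e_i}$, the event
$$
\mathcal A_i=\{\lambda_r(v)\ge E\text{ for some }v\text{ within distance }r\text{ of }e_i\}.
$$
The event $\mathcal A_i$ depends only on the disorder within distance $2r$ of $e_i$, so these events are independent. Each has probability at most $2(k+2)^rp_{k,r}(E)\le N^{-1/2}$.

There are at most $N(k+2)^n$ walks. For large $N$, the spread walks therefore contribute to the expectation of (14) at most, in absolute value,
$$
N(k+2)^n(1+W)^nN^{-t/2}\le k^{-n/2}\le E^n. \tag{15}
$$

*The remaining walks.* Cut $\omega$ into $q$ pieces of length $\ell$, starting at $x_1,\dots,x_q$, and put $x_{q+1}=x_1$. The $i$th piece stays in a ball which is a tree. Let $\gamma_i$ be the geodesic from $x_i$ to $x_{i+1}$. The piece crosses the edges of $\gamma_i$ an odd number of times, and every other edge an even number of times. We call $\Gamma=(\gamma_1,\dots,\gamma_q)$ the *backbone* of $\omega$. Every single edge belongs to it.

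Suppose that $\omega$ is not spread, and take a maximal family of single edges at mutual distances larger than $4r$. It has fewer than $t$ members, and every single edge lies within distance $4r$ of one of them. A geodesic contains at most $8r+3$ edges within distance $4r$ of a given edge. The number of single edges is thus at most
$$
u=(8r+3)tq=O(q\ln n).
$$
These walks are controlled by a deterministic estimate, proved in the next subsection.

**Lemma 5.** *Fix $\lambda,\epsilon>0$. Let $A$ be a symmetric matrix with nonnegative entries, supported on the diagonal and the edges of $G$, whose off-diagonal entries are at most $k^{-1/2}$. Suppose that its lift $\tilde A$ to the universal cover of each component has norm at most $\lambda$. Then the total $A$-weight of the closed walks of length $n$ with at most $u$ single edges is at most $N(\lambda+2\epsilon)^ne^{o(n)}$, uniformly in $A$.*

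We apply it to $A_{vw}=|(\Pi H\Pi)_{vw}|$. The covering map is an isomorphism on balls of radius $r$, and signs are irrelevant on trees. Lemma 1 therefore gives $\tilde A\le\lambda:=E+\epsilon+2/r$. The entries of $\tilde A$ are nonnegative, so also $\|\tilde A\|\le\lambda$. Together with (15), Lemma 5 yields
$$
\mathbb E\|\Pi H\Pi\|^n\le N(\lambda+2\epsilon)^ne^{o(n)} .
$$
Choose $M$ such that $M\ln\frac{\lambda+3\epsilon}{\lambda+2\epsilon}>1$. Markov's inequality gives $\mathbb P[\|\Pi H\Pi\|>\lambda+3\epsilon]\to0$, which proves Proposition 4. ∎

### C. Walks with few single edges

We now prove Lemma 5.

*Green functions.* Put $\zeta=\lambda+\epsilon$ and $\mathcal G=(\zeta-\tilde A)^{-1}=\sum_{j\ge0}\zeta^{-j-1}\tilde A^j$. For a directed edge $(v,w)$ of the cover, let $g_{vw}$ be the corresponding Green function at $w$ when that edge is removed. It depends only on the projection of $(v,w)$ to $G$, and
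$$
0<g_{vw}\le\frac1\epsilon,\qquad\frac1{g_{vw}}=\zeta-A_{ww}-\sum_{x\sim w,\ x\ne v}A_{wx}^2\,g_{wx}. \tag{16}
$$
For a non-backtracking path $\gamma=(v_0,\dots,v_j)$ in the cover, decomposing walks at their last visits to $v_0,\dots,v_{j-1}$ gives the standard factorization (see for instance [19])
$$
\mathcal G_{v_0v_j}=\mathcal G_{v_0v_0}\prod_{i=1}^jA_{v_{i-1}v_i}\,g_{v_{i-1}v_i}.
$$
Taking the geometric mean with the formula for the reversed path, we get
$$
\mathcal G_{v_0v_j}=\sqrt{\mathcal G_{v_0v_0}\mathcal G_{v_jv_j}}\prod_{e\in\gamma}\phi_e,\qquad\phi_{vw}=A_{vw}\sqrt{g_{vw}g_{wv}} . \tag{17}
$$
Since $\mathcal G$ is positive definite, $\phi_e\le1$. By (16), $\phi_e\le1/(\epsilon\sqrt k)$. Moreover $\mathcal G_{vv}\ge1/\zeta$ and $\sum_w\mathcal G_{vw}^2\le\epsilon^{-2}$, so that
$$
\sum_{\gamma\text{ from }v}\ \prod_{e\in\gamma}\phi_e^2\le C_0:=\frac{\zeta^2}{\epsilon^2}. \tag{18}
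$$
This sum runs over non-backtracking paths of all lengths, including zero, in the cover or equivalently in $G$.

Set $y=k^{3/8}$ and $\bar\phi_e=\phi_e^2+y^{-2}\phi_e$. We have
$$
\eta:=\max_v\sum_{e\ni v}y^{-2}\phi_e=O(k^{-1/4}).
$$
Expand $\prod_{e\in\gamma}\bar\phi_e$, and cut the path at the $j$ steps that carry the second term. Applying (18) to the $j+1$ remaining stretches gives, for large $k$,
$$
\sum_{\gamma\text{ from }v}\ \prod_{e\in\gamma}\bar\phi_e\le\sum_{j\ge0}C_0^{j+1}\eta^j\le2C_0 . \tag{19}
$$

*The shape of a backbone.* Let $\sigma$ be the support of $\Gamma$, that is, the union of the $\gamma_i$. It is a connected graph with $n'\le n$ vertices and $n'-1+\xi$ edges, for some $\xi\ge0$.

Alon, Hoory and Linial [20] proved that a graph of average degree $\bar d\ge2$ and girth at least $2\ell+1$ has at least $1+\bar d\sum_{i<\ell}(\bar d-1)^i\ge(\bar d-1)^\ell$ vertices. If $\xi\ge1$, this applies to $\sigma$ with $\bar d=2+2(\xi-1)/n'$. In all cases,
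$$
\xi\le1+\frac n2\big(n^{1/\ell}-1\big)=O(q\ln n).
$$

Mark the vertices $x_i$ and the vertices of degree at least $3$ in $\sigma$. Every unmarked vertex is interior to some $\gamma_i$, so it has degree $2$. There are at most $q$ leaves, and $\sum_v(\deg v-2)=2\xi-2$. The sum of the degrees of the marked vertices is therefore at most $3(2\xi+q)+2q$. Let $\kappa=O(q\ln n)$ be a positive integer that bounds this sum for all backbones.

*The weight of a given backbone.* Let $n_e$ be the number of paths $\gamma_i$ containing $e$. Let $\mathcal B$ be the set of edges with $n_e=1$ and no marked endpoint. At most $\kappa$ other edges have $n_e=1$, and each vertex meets at most two edges of $\mathcal B$.

A walk with backbone $\Gamma$ crosses each edge of $\mathcal B$ an odd number of times. If it has at most $u$ single edges, it makes at least $3|\mathcal B|-2u$ such crossings. Let $A'$ be obtained from $A$ by multiplying the entries on $\mathcal B$ by $y$. For such a walk,
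$$
A(\omega)\le y^{2u-3|\mathcal B|}A'(\omega). \tag{20}
$$

We use primes for the Green functions of $\tilde A'$ at the energy $\zeta'=\zeta+\epsilon$. For large $k$ we have $\|\tilde A'-\tilde A\|\le2y/\sqrt k\le\epsilon$. These Green functions are thus well defined, and $\|\mathcal G'\|\le1/\epsilon$.

We claim that $g'_{vw}\le g_{vw}$ for every directed edge. By the walk expansion, $g'$ is the increasing limit of the iterates of its recursion (16), started from zero. If one iterate is bounded by $g$, the reciprocal of the next is at least
$$
\zeta+\epsilon-A_{ww}-\sum_{x\sim w,\ x\ne v}A_{wx}^2\,g_{wx}-\frac{2y^2}{k\epsilon}\ge\frac1{g_{vw}},
$$
as soon as $2k^{-1/4}\le\epsilon^2$. This proves the claim. It follows that $\phi'_e\le y\phi_e$ on $\mathcal B$, and $\phi'_e\le\phi_e$ elsewhere.

The possible $i$th pieces lift to walks of length $\ell$ between the endpoints of a lift of $\gamma_i$. Entrywise, $(\tilde A')^\ell\le\zeta'^{\,\ell+1}\mathcal G'$. By (17) for $\mathcal G'$, the total $A'$-weight of these pieces is at most
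$$
\epsilon^{-1}\zeta'^{\,\ell+1}\,y^{|\gamma_i\cap\mathcal B|}\prod_{e\in\gamma_i}\phi_e .
$$
Multiply over $i$, and use $\sum_i|\gamma_i\cap\mathcal B|=|\mathcal B|$ and (20). The walks with backbone $\Gamma$ and at most $u$ single edges have total $A$-weight at most
$$
\Big(\frac{\zeta'}{\epsilon}\Big)^q\zeta'^{\,n}\,y^{2u-2|\mathcal B|}\prod_{e\in\sigma}\phi_e^{n_e}\le\Big(\frac{\zeta'}{\epsilon}\Big)^q\zeta'^{\,n}\,y^{2u+2\kappa}\prod_{e\in\sigma}\bar\phi_e . \tag{21}
$$
The last inequality uses $\phi_e^{n_e}\le\bar\phi_e$ when $n_e\ge2$, and $\phi_e\le y^2\bar\phi_e$ when $n_e=1$.

*The sum over backbones.* There are $N$ choices for $x_1$. Given $x_1$ and $\sigma$, there are at most $n^q$ backbones, since the points $x_i$ determine $\Gamma$.

Cut $\sigma$ at its marked vertices. This partitions its edges into at most $\kappa$ non-backtracking paths, possibly closed. Since $\sigma$ is connected, they can be ordered and oriented so that each starts at $x_1$ or at the final vertex of an earlier one. Add paths of length zero until there are exactly $\kappa$. Given the earlier paths, each has at most $\kappa$ possible starting points. For fixed $x_1$, (19) therefore gives
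$$
\sum_\sigma\prod_{e\in\sigma}\bar\phi_e\le(2C_0\kappa)^\kappa .
$$
Combining this with (21), the total weight in Lemma 5 is at most
$$
N\zeta'^{\,n}\Big(\frac{n\zeta'}{\epsilon}\Big)^qy^{2u+2\kappa}(2C_0\kappa)^\kappa\le N(\lambda+2\epsilon)^n\exp\big[O(q(\ln n)^2)\big].
$$
By (13), the last factor is $e^{o(n)}$. This proves Lemma 5 and completes the proof of Theorem 2. ∎

## VI. Conclusions

At large degree, the cost of a Lifshitz fluctuation is carried entirely by its last generation. The earlier generations contain a vanishing fraction of the variables, and can be made nearly extremal at negligible cost. This is why the speed is an integer power of $k$. On a finite graph, the largest eigenvalue accordingly stays near $E_h$ until $\ln N$ is large enough to pay for one more generation.

Several questions remain open.

- Theorem 1 excludes the critical energies themselves. The crossover from speed $k^h$ to speed $k^{h+1}$ in a shrinking window around $E_h$ requires a finer analysis.
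- We have not determined the fluctuations of the largest eigenvalue, or the structure of its eigenvector.
- Theorem 1 covers the Anderson model $J=1$, but Theorem 2 requires centered amplitudes. We expect the second largest eigenvalue of the Anderson model on a random regular graph to follow the same staircase. A proof would have to draw its cancellations from the randomness of the graph.

## Appendix A: Properties of $R$ and $I$

*The edge $E_0$.* The function $F$ is strictly convex and tends to infinity with $z$. The bound $F(z)\ge z+m/z$ gives $E_0>W$, and (A) gives $E_0\le F(W+1)<W+2$. For $E>E_0$, the root $z(E)$ is continuous and strictly increasing. Hence
$$
s_0=m\,\mathbb E[(z(E)-V)^{-1}]
$$
is continuous, positive and strictly decreasing, and $s_0<a$ because $z(E)>W$. The identity $\Phi(s)-s=F(E-s)-E$ shows that $s_0$ is the smallest fixed point of $\Phi$. Finally $z(W+2)>W+1$, so $s_0$ has a limit smaller than $1$ as $E\to W+2$.

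*The function $R$.* Definition (1) is equivalent to
$$
s_0=\cos\theta+\sin\theta\cot(R\theta)=\frac{\sin((R+1)\theta)}{\sin(R\theta)},\qquad0<R\theta<\pi .
$$
The inequalities $0<s_0<2\cos\theta$ translate into $\theta<R\theta<\pi-\theta$.

On the domain $(R+1)\theta<\pi$, the ratio of sines is strictly decreasing in $R$. It is also strictly decreasing in $\theta$, because $x\cot x$ decreases on $(0,\pi)$. As $E$ increases, both $\theta$ and $s_0$ decrease, so $R$ strictly increases.

As $E\to W+2$, Eq. (1) gives $R\theta\to\pi$. Thus $R$ diverges and $W+2-E_h\sim\pi^2/h^2$.

By induction, for $0\le j<R$,
$$
s_j=\frac{\sin((R+1-j)\theta)}{\sin((R-j)\theta)},\qquad a-s_j=\frac{\sin((R-1-j)\theta)}{\sin((R-j)\theta)} .
$$
On step $h$ we have $h<R<h+1$, and (2) follows.

*The functions $S_j$.* The function $S_1$ is an infimum of increasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. Jensen's inequality and the limit $t\to0$ give $S_1(0)=s_0$, while the limit $t\to\infty$ gives $S_1\le s_1$. Also $S_1(c)\ge x$ whenever $c\ge-\ln\mathbb P[X\ge x]$, so $S_1(\infty)=s_1$.

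Let $f\ge0$ be bounded, continuous and nondecreasing on $[0,\infty)$. Then $\operatorname{cav}f$ is nondecreasing and has the same supremum as $f$. For every $\eta>0$,
$$
f(0)\le\operatorname{cav}f(c)\le f(\eta)+\frac c\eta\sup f .
$$
So $\operatorname{cav}f$ is continuous also at $0$, with value $f(0)$. The stated properties of $S_j$ follow by induction. A concave nondecreasing function is strictly increasing as long as it is below its supremum, which gives (4) and the sign of $S_h(c)-a$.

*The function $I$.* The variable $X=J^2/(z(E)-V)$ is nonincreasing in $E$ and continuous in $E$ for the uniform norm. The maps $X\mapsto S_1$ and $f\mapsto\operatorname{cav}f$ preserve order and are $1$-Lipschitz for that norm. The map $\Psi$ decreases with $E$, and in (3) it is evaluated on $[0,s_{h-1}]$, away from its pole. For each $c$, the quantity $S_h(c)-a$ is therefore continuous and strictly decreasing in $E$ on step $h$. Hence $I$ is continuous and strictly increasing there.

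If $V=0$ and $\pi/(2\arccos\sqrt m)$ is not an integer, then (2) also holds at $E=E_0$, with $s_0=\sqrt m$ and $h=h_0$. The preceding argument extends to this endpoint and gives $I(E_0^+)>0$.

## Appendix B: Short cycles of random regular graphs

Let $d=k+1\le(\ln N)^C+1$ and $L=\lceil(\ln\ln N)^3\rceil$. We use McKay's bound on subgraph probabilities, as given in [21]. It implies that a uniformly random $d$-regular graph contains a prescribed set of $j$ edges with probability at most $(2d/N)^j$, provided that $j+2d^2\le Nd/4$.

Suppose that two distinct cycles of length at most $L$ share a vertex. Their union contains either two cycles with exactly one common vertex, or three internally disjoint paths with the same endpoints. Either subgraph consists of a path on $v\le2L$ vertices and two further edges between these vertices. The expected number of such subgraphs is at most
$$
\sum_{v\le2L}N^vv^4\Big(\frac{2d}N\Big)^{v+1}\le\frac{(2L)^5(2d)^{2L+1}}N\to0 .
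$$
Condition (G) thus holds with probability tending to one. By conditioning on the graph, Theorem 2 and its corollary apply to uniformly random regular graphs.
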